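# Last-Iterate Convergence for General-Sum Unsupervised Environment Design

Claude

*Autonomous unpublished manuscript*

## Summary

The convergence theorem of Monette et al. (2025) for unsupervised environment design (UED) concerns the best iterate and requires a zero-sum score. We remove both restrictions, obtain polynomial bounds for the learnability score, and determine which scores admit such a theorem.

## Contribution(s)

1. We prove last-iterate convergence whenever each level's score is a Lipschitz function of its expected return.
   **Context:** Monette et al. (2025) leave both last-iterate and general-sum convergence open.

2. For learnability on $N$ levels at temperature $\alpha$, we find an $\epsilon$-stationary policy from $\tilde O(N^2\alpha^{-2}\epsilon^{-3})$ trajectories.
   **Context:** Weighting tasks by their success rates is known to induce a surrogate objective (Davis & Recht, 2025). The usual descent argument on that objective gives a bound exponential in $1/\alpha$.

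3. We prove a converse. Under a mild nondegeneracy condition, every smooth score rule that is not equivalent to one of the above can fail to have approximate equilibria.
   **Context:** The failure also affects return variance and generalised learnability once returns take three values.

## Abstract

Unsupervised environment design trains an agent on levels chosen by an adversary. When the adversary seeks learnable levels, the game is general-sum and minimax theory does not apply. We analyse it through the work done by the agent's gradient along ascending paths. For any concave score shared by $N$ levels, this work is at most $N$, whatever the entropy temperature. We deduce last-iterate convergence and dimension-free polynomial sample complexity for smooth nonconvex policies. We also characterise the smooth, tie-free score rules on three or more levels for which convergence can be guaranteed: up to a common shift, each level's score must depend only on its own expected return.

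## 1 Introduction

In UED, an adversary scores training levels and presents the high-scoring ones to a reinforcement learning agent (Dennis et al., 2020; Jiang et al., 2021). Monette et al. (2025) regularise the adversary with entropy and analyse a descent-ascent method, NCC. Their Theorem 5.1 states that some iterate is $\epsilon$-stationary within

$$O\!\left(\frac{\Delta\ell^3}{\alpha^2\epsilon^2}+\frac{\ell^3}{\alpha\epsilon^4}\right)$$

iterations. Here $\Delta$ is the initial objective gap and $\ell\ge\alpha N$ is a smoothness constant.

That theorem needs a zero-sum score, such as regret. Regret is rarely computable, and the largest empirical gain they report comes from learnability (Rutherford et al., 2024). The theorem does not cover this score. Since the policy parameters are unconstrained, even the existence of approximate equilibria needs proof.

We show that a safeguarded variant of NCC converges in its last iterate for learnability, with polynomial complexity. The original NCC updates also have a polynomial guarantee if their probability floor is small enough. We then show that our class of scores is essentially the largest possible.

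## 2 Background

### 2.1 Levels and Returns

We fix $N$ levels, each a partially observable Markov decision process. A policy $\pi_x$, with $x\in\mathbb R^d$, maps histories to action distributions. A trajectory $\tau$ has discounted return $R(\tau)$, whose expectation on level $i$ is $J_i(x)$.

### 2.2 Learning in Games

For a floor $\xi\in[0,1/N]$, let $\mathcal Y_\xi=\{y:\sum_i y_i=1,\ y_i\ge\xi\}$. Given scores $s(x)\in\mathbb R^N$ and a temperature $\alpha>0$, the two players in the game of Monette et al. (2025) solve

$$\max_{x}\ y^\top J(x),\qquad\qquad \max_{y\in\mathcal Y_\xi}\ y^\top s(x)+\alpha\mathcal H(y), \tag{1}$$

where $\mathcal H(y)=-\sum_i y_i\log y_i$. We call $(x,y)$ an *$\epsilon$-first-order Nash equilibrium* if $\|\sum_i y_i\nabla J_i(x)\|\le\epsilon$ and the adversary cannot gain more than $\epsilon$ by deviating.

### 2.3 Choice of Score Function

A score is *return-based* if $s_i(x)=\phi_i(J_i(x))$ for known functions $\phi_i$. Negative return and regret are the zero-sum examples, with $\phi_i(u)=c_i-u$. For binary returns, learnability is $\phi_i(u)=u(1-u)$ (Tzannetos et al., 2023; Rutherford et al., 2024).

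The *generalised learnability* of Monette et al. (2025) is not return-based. It multiplies the standard deviation of a level's return by a Gaussian density evaluated at $J_i$. The Gaussian has the mean and variance of the list $J_1,\dots,J_N$.

## 3 Related Work

Zero-sum UED is a nonconvex-strongly-concave problem. Such problems can be solved by descent-ascent (Lin et al., 2025) and, with $O(\epsilon^{-3})$ samples, by variance reduction (Luo et al., 2020). Tight stochastic lower bounds have recently appeared (Zhang et al., 2026; Zhou, 2026a). All of this work assumes that the players share one objective.

A stationary policy of (1) is also a stationary performatively stable point in the sense of Li & Wai (2024). Their general nonconvex bounds retain a bias that depends on the sensitivity of the data distribution. Computing stable points is PPAD-hard in general (Anagnostides et al., 2026). The sensitivity in (1) scales as $1/\alpha$, and we do not restrict it.

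The closest idea to ours is that weighting each task by a function of its own performance yields the gradient of a surrogate. This appears in self-paced learning (Meng et al., 2017) and in language model training (Davis & Recht, 2025). In (1), that gradient is divided by a softmax normaliser which can vary by a factor $e^{\Theta(1/\alpha)}$. Our main step removes this factor from the analysis.

Our converse adapts the link between cycles and integrability from consumer theory (Hurwicz & Richter, 1979, following Ville). Our estimator is a standard recursive one (Fang et al., 2018; Xu et al., 2020). Short steps control its importance weights, as in Zhang et al. (2021), and it restarts according to path length, as in Zhou (2026b).

## 4 Method

### 4.1 Core Optimisation Problem

Let $Y_\xi(s)$ be the adversary's unique best response to a score vector $s$, so that $Y_0(s)=\operatorname{softmax}(s/\alpha)$. Define

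$$y^*_\xi(x)=Y_\xi(s(x)),\qquad F_\xi(x)=\sum_i y^*_{\xi,i}(x)\nabla J_i(x).$$

A policy is *$\epsilon$-stationary* if $\|F_\xi(x)\|\le\epsilon$. The pair $(x,y^*_\xi(x))$ is then an $\epsilon$-first-order Nash equilibrium. For zero-sum scores, Danskin's theorem gives $F_\xi=-\nabla\Phi$, where $\Phi(x)$ is the adversary's optimal value. Our criterion therefore agrees with that of Monette et al. (2025) in their setting.

In general $F_\xi$ is not a gradient, so we need a replacement for the gap $\Delta$. Call a polygonal path $\gamma$ *ascending* if $\langle F_\xi(\gamma),\dot\gamma\rangle\ge0$ along it. Define its *work*, and the *budget* at $x$, by

$$W(\gamma)=\int\langle F_\xi(\gamma(t)),\dot\gamma(t)\rangle\,dt,\qquad B_\xi(x)=\sup\{W(\gamma):\gamma\text{ is ascending and starts at }x\}.$$

### 4.2 Method for Optimisation

Algorithm 1 moves only when its gradient estimate exceeds a tolerance, which keeps its path ascending. The constants $G,\kappa$ and the estimators are defined in Section 5.1. The algorithm needs neither $\epsilon$ nor the budget.

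> **Algorithm 1: Safeguarded NCC**
>
> **Require:** $x^0$, floor $\xi$, confidence parameter $\delta\in(0,1)$. Set $\eta=1/(4\kappa G^2)$ and $\theta_0=G$.
>
> **For** $t=0,1,\dots$:
> 1. Form estimates $\hat J_i,\hat g_i$ of $J_i(x^t),\nabla J_i(x^t)$ for every level.
> 2. Set $y^t=Y_\xi\big(\phi_1(\hat J_1),\dots,\phi_N(\hat J_N)\big)$ and $\hat F^t=\sum_i y_i^t\hat g_i$.
> 3. If $\|\hat F^t\|\ge\theta_t$, *move*: $x^{t+1}=x^t+\eta\hat F^t$ and $\theta_{t+1}=\theta_t$.
> 4. Otherwise, *halve*: $x^{t+1}=x^t$ and $\theta_{t+1}=\theta_t/2$.

## 5 Convergence Results

### 5.1 Preliminaries and Assumptions

The first two assumptions are the environment and policy conditions of Monette et al. (2025), with returns rescaled. The third replaces their zero-sum condition.

**Assumption 1.** Episodes contain at most $T$ actions, and returns lie in $[0,1]$.

**Assumption 2.** For every action $a$ and history $o$, the map $x\mapsto\pi_x(a\mid o)$ is at least $\zeta>0$, is $L$-Lipschitz, and has a $K$-Lipschitz gradient.

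**Assumption 3.** The score is return-based, and each $\phi_i$ is $\beta$-Lipschitz on $[0,1]$. We extend $\phi_i$ to $\mathbb R$ by clipping its argument.

**Notation.** Unmarked norms are Euclidean. We set

$$G=TL/\zeta+\sqrt{TK/\zeta},\qquad \kappa=4+\beta/\alpha,\qquad l_x(\tau)=\sum_t\log\pi_x(a^t\mid o^t).$$

**Gradient Estimators.** We estimate $q_i(x)=(J_i(x),\nabla J_i(x)/G)$ by $\hat q_i=(\hat J_i,\hat g_i/G)$, using

$$Q_x(\tau)=R(\tau)\big(1,\nabla l_x(\tau)/G\big),\qquad D_{x,x'}(\tau)=Q_x(\tau)-e^{l_{x'}(\tau)-l_x(\tau)}Q_{x'}(\tau).$$

The target accuracy is $\rho_t=\theta_t/(4\kappa G)$. A new *epoch* starts at $t=0$, after each halving, and whenever the distance travelled since the current epoch started exceeds $1/G$. All trajectories at iteration $t$ are drawn afresh from $\pi_{x^t}$.

- At the start of epoch $j$, let $\hat q_i$ be the average of $Q_{x^t}$ over $M_j=\lceil384\rho_t^{-2}\log(4Nj^2/\delta)\rceil$ trajectories on level $i$.
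- At each later iteration of that epoch, add to $\hat q_i$ the average of $D_{x^t,x^{t-1}}$ over $\lceil M_jG\|x^t-x^{t-1}\|\rceil$ trajectories on level $i$.

Iteration $t$ is *accurate* if $\|\hat q_i-q_i(x^t)\|\le\rho_t$ for all $i$.

### 5.2 Convergence Guarantees

**Proposition 1.** *Under Assumptions 1–3, the following hold.*

*(a) Epoch $j$ uses at most $3NM_j$ trajectories. With probability at least $1-\delta/(2j^2)$, all its iterations are accurate.*

*(b) At an accurate iteration, $\|\hat F^t-F_\xi(x^t)\|\le\theta_t/4$ and $\|y^t-y_\xi^*(x^t)\|_1\le\theta_t/(4G)$.*

*(c) If $\|v-F_\xi(x)\|\le\|v\|/4$ and $0<\eta\le1/(4\kappa G^2)$, then the segment from $x$ to $x+\eta v$ is ascending and has work at least $\eta\|v\|^2/2$.*

*Proof.* See Appendix A. ∎

**Proposition 2 (Budget Bounds).** *Under Assumptions 1–3, the following hold for every $x$.*

*(a) For zero-sum scores and any $\xi$, $B_\xi(x)\le\Phi(x)-\inf\Phi\le1$.*

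*(b) If all $\phi_i$ equal one concave function, then $B_0(x)\le N$ for every $\alpha>0$.*

*(c) If all $\phi_i$ equal one function whose sublevel sets in $[0,1]$ are unions of at most $m+1$ intervals, then $B_0(x)\le1+N\binom{N+m}{m}\beta/\alpha$.*

*(d) In all cases, $B_0(x)\le e^{\beta/\alpha}$.*

*Proof.* See Appendix B. ∎

**Theorem 5.1 (General-Sum Last-Iterate Convergence).** *Let Assumptions 1–3 hold. Take $\xi=0$, or any $\xi\in[0,1/N]$ if the score is zero-sum. Write $B=B_\xi(x^0)$. Algorithm 1 has the following properties.*

*(i) Almost surely, $F_\xi(x^t)\to0$ and $\|y^t-y_\xi^*(x^t)\|_1\to0$.*

*(ii) With probability at least $1-\delta$,*

$$\sum_{t=0}^\infty\|F_\xi(x^t)\|^2\le13\kappa G^2B+3G^2. \tag{2}$$

*On the same event, for every $\epsilon\in(0,G]$, the first halving with $\theta_t\le4\epsilon/5$ occurs at an $\epsilon$-stationary policy within distance $5B/\epsilon$ of $x^0$. Reaching it takes*

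$$O\!\left(\frac{\kappa G^2B}{\epsilon^2}+\log\frac{2G}{\epsilon}\right)\ \text{iterations and}\quad O\!\left(N\kappa^2\Big(\frac{G^3B}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)\log\frac{2N(1+B)G}{\epsilon\delta}\right)\ \text{trajectories.}$$

*(iii) Suppose that $\xi=0$, the $J_i$ are real-analytic, and the $\phi_i$ extend analytically from $[0,1]$ to a neighbourhood of it. Then almost surely either $\|x^t\|\to\infty$ or $(x^t,y^t)$ converges to an exact first-order Nash equilibrium.*

*Proof.* **(ii)** By Proposition 1(a), all iterations are accurate with probability at least $1-\delta$. Work on this event. By parts (b) and (c) of that proposition, each move is ascending and has work at least $\eta\|\hat F^t\|^2/2$. The moves concatenate to an ascending path from $x^0$, so

$$\sum_{\text{moves}}\eta\|\hat F^t\|^2\le2B. \tag{3}$$

At a move, $\|F_\xi(x^t)\|\le\frac54\|\hat F^t\|$. At a halving, $\|F_\xi(x^t)\|\le\frac54\theta_t$, and each tolerance $2^{-k}G$ is halved at most once. The sum in (2) is therefore at most $\frac{25}{16}(8\kappa G^2B+\frac43G^2)$, which proves (2).

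By (3), only finitely many moves occur at each tolerance, so $\theta_t\to0$. Let $k_*$ be the least integer with $2^{-k_*}G\le4\epsilon/5$. Then $2^{-k_*}G>2\epsilon/5$, and this tolerance is halved at an $\epsilon$-stationary policy. Every earlier move has $\|\hat F^t\|>2\epsilon/5$. By (3), there are at most $50\kappa G^2B/\epsilon^2$ such moves, with total length at most $5B/\epsilon$. There are $k_*+1$ halvings.

Likewise, the distance travelled at tolerance $2^{-k}G$ is at most $2^{k+1}B/G$. This tolerance thus accounts for at most $1+2^{k+1}B$ epochs. If epoch $j$ is one of them, it uses $O(N\kappa^24^k\log(4Nj^2/\delta))$ trajectories. Summing over $k\le k_*$, with $j\le k_*+1+2^{k_*+2}B$, gives the trajectory bound.

**(i)** Every epoch is finite, and the failure probabilities in Proposition 1(a) are summable. By the Borel–Cantelli lemma, almost surely all iterations from some time $t'$ onwards are accurate. Proposition 2 gives $B_\xi(x^{t'})<\infty$. The argument above, started at $t'$, shows that $\sum_t\|F_\xi(x^t)\|^2<\infty$ and $\theta_t\to0$. Proposition 1(b) gives the claim about $y^t$.

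**(iii)** See Appendix B. ∎

For learnability, $\beta=1$ and $B\le N$. With $G$ fixed and $\alpha\le1$, we obtain $O(N\alpha^{-1}\epsilon^{-2})$ iterations and $\tilde O(N^2\alpha^{-2}\epsilon^{-3})$ trajectories. For zero-sum scores, $B\le\Delta$, and the iteration bound involves neither $N$ nor $\xi$. The exponent $\epsilon^{-3}$ is already known in that special case. It also matches the single-task lower bound of Paczolay et al. (2026), although their black-box model is more restrictive than ours.

Inequality (2) bounds how many iterates of the infinite run fail to be $\epsilon$-stationary. It does not bound the time of the last failure. The alternative $\|x^t\|\to\infty$ in (iii) is necessary, because a sigmoid policy on one level need not have an exact stationary point.

The budget also controls the original NCC updates, which start from the uniform $y^0$ and use the Euclidean projection $\Pi$:

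$$x^{t+1}=x^t+\eta_xv^t,\qquad y^{t+1}=\Pi_{\mathcal Y_\xi}\big(y^t+\eta_y(\hat s^t+\alpha\nabla\mathcal H(y^t))\big). \tag{4}$$

We take $v^t$ to be the average of $R\,\nabla l_{x^t}$ over $NM$ trajectories, each on its own level drawn from $y^t$. We take $\hat s_i^t$ to be $\phi_i$ evaluated at the mean of $M$ returns on level $i$.

**Theorem 5.2 (General-Sum Convergence of NCC).** *Let Assumptions 1–3 hold, let $\bar B<\infty$ bound $B_0$ everywhere, and let $\epsilon\in(0,G]$. Set*

$$\xi=\frac{\epsilon}{30NG},\quad \eta_y=\frac\xi\alpha,\quad \eta_x=\frac{\xi^2}{\kappa G^2},\quad t_1=\Big\lceil\frac1\xi\log\frac2\xi\Big\rceil+\Big\lceil\frac{4\bar B}{\eta_x\epsilon^2}\Big\rceil+1,$$

*and $M=\lceil8\kappa^2\xi^{-2}\log(4Nt_1/\delta)\rceil$. With probability at least $1-\delta$, some iterate $t<t_1$ of (4) satisfies $\|F_0(x^t)\|\le\epsilon$ and $\|y^t-y_0^*(x^t)\|_1\le\epsilon/(6G)$.*

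*Proof.* See Appendix C. ∎

### 5.3 Limits of Convergence

Let $\mathcal R\subset[0,1]$ be a finite set of at least two possible returns. Let $\mathcal P$ be the simplex of laws on $\mathcal R$, and write $\mu(\nu_i)=\sum_r r\,\nu_i(r)$ for the mean of a law $\nu_i$.

A *score rule* is a $C^1$ map $S:\mathcal P^N\to\mathbb R^N$ from the levels' return laws to their scores. It may couple the levels. It is *tie-free* if its coordinates are pairwise distinct on a dense set.

A *cycling instance* is a deterministic one-step environment with returns in $\mathcal R$, together with a periodic, analytic, one-parameter policy satisfying Assumption 2, such that $\inf_x|F_\xi(x)|>0$. Such an instance has no $\epsilon$-first-order Nash equilibrium for small $\epsilon$. Indeed, strong concavity puts any $\epsilon$-optimal $y$ within $\ell_1$-distance $\sqrt{2\epsilon/\alpha}$ of $y^*_\xi(x)$. The agent's gradient then has norm at least $\inf|F_\xi|-G\sqrt{2\epsilon/\alpha}$.

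**Theorem 5.3 (Characterisation).** *Let $N\ge3$ and $\xi=0$, and let $S$ be a tie-free score rule. Exactly one of the following holds.*

*(A) There are Lipschitz functions $\phi_i$ and a function $c$ with $S_i(\nu)=\phi_i(\mu(\nu_i))+c(\nu)$ for all $i$. The shift $c$ does not affect the best response, so Theorem 5.1 applies at every temperature.*

*(B) A cycling instance exists at every temperature, with at most two exceptions.*

**Proposition 3.** *A cycling instance exists in each of the following cases.*

*(a) The score is return variance or generalised learnability, $|\mathcal R|\ge3$, $N\ge2$, $\xi=0$, and $\alpha>0$ is arbitrary.*

*(b) The score is binary learnability, $N=3$, and $(1+2e^{1/(4\alpha)})^{-1}<\xi<1/3$.*

Finally, the distance bound $5N/\epsilon$ for learnability is tight up to a constant. Hence so is Proposition 2(b).

**Proposition 4.** *Let $N\ge2$, $\xi=0$, $\alpha\le1/(32\log N)$ and $\epsilon\le1/11$. There is a learnability instance with $T=L=K=1$ and $\zeta=1/4$ that has no $\epsilon$-stationary policy within distance $(N-1)/(22\epsilon)$ of $x^0$.*

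These three statements are proved in Appendix D.

## 6 Practical Considerations

**Low temperatures.** Since the learnability budget does not depend on $\alpha$, we can also solve the unregularised game. Take $\xi=0$ and $\alpha=\epsilon/(1+\log N)$. At the iterate in Theorem 5.1(ii), the agent's gradient under $y^t$ has norm at most $\theta_t+G\rho_t\le\epsilon$. The adversary's unregularised gap is at most $\alpha\log N+2\rho_t\le\epsilon$. For fixed $G$, this costs $\tilde O(N^2\epsilon^{-5})$ trajectories.

**Non-binary returns.** Proposition 3(a) is a worst-case statement and does not contradict the empirical success of variance-based scores. When a guarantee is wanted, one can use $J_i(1-J_i)$, the largest variance compatible with the mean, which has budget at most $N$. A Gaussian bump in $J_i$ with fixed centre and width is covered by Proposition 2(c) with $m=1$.

**Probability floors.** A fixed floor is harmless for zero-sum scores. By Proposition 3(b), it can remove all approximate equilibria for learnability. This is why $\xi$ shrinks with $\epsilon$ in Theorem 5.2.

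## 7 Future Work

We do not claim that the trajectory bounds are optimal in $N$ or $\alpha$. For general level-dependent $\phi_i$, our budget bound remains exponential in $1/\alpha$. Dynamic level buffers and PPO updates lie outside the analysis, and we have not evaluated Algorithm 1 empirically.

## 8 Conclusion

Entropy-regularised UED can be solved with last-iterate guarantees for every Lipschitz return-based score, and with polynomial complexity for learnability. Among smooth tie-free rules on three or more levels, return-based scores are, up to a common shift, the only ones that admit a guarantee at every temperature.

## Appendix A: Proof of Proposition 1

We use Theorem 3.5 of Pinelis (1994) in the following form. If a Euclidean martingale $(X_k)$ starts at zero and has $n$ increments of norm at most $b$, then

$$\Pr\big(\max_k\|X_k\|\ge\rho\big)\le2\exp\big(-\rho^2/(2nb^2)\big). \tag{5}$$

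**Regularity.** By Assumptions 1 and 2, $\|\nabla l_x\|\le TL/\zeta\le G$, and $\nabla l_x$ has Lipschitz constant $T(K/\zeta+L^2/\zeta^2)\le G^2$. The likelihood-ratio identity gives $\mathbb E Q_x=q_i(x)$ and $\mathbb E D_{x,x'}=q_i(x)-q_i(x')$ under $\pi_x$ on level $i$. Also $\|Q_x\|\le\sqrt2$. For $h=G\|x-x'\|\le1$,

$$\|D_{x,x'}\|\le\|Q_x-Q_{x'}\|+\sqrt2\,(e^h-1)\le h+\sqrt2(e-1)h\le4h.$$

Hence $\|\nabla J_i\|\le G$, and $\nabla J_i$ is $4G^2$-Lipschitz locally and therefore globally.

Entropy is $1$-strongly concave in $\ell_1$ on the simplex. Let $y=Y_\xi(s)$ and $y'=Y_\xi(s')$. Adding their optimality inequalities gives $\alpha\|y-y'\|_1^2\le\langle s-s',y-y'\rangle$, so

$$\|Y_\xi(s)-Y_\xi(s')\|_1\le\|s-s'\|_\infty/\alpha. \tag{6}$$

It follows that $F_\xi$ has Lipschitz constant $4G^2+\beta G^2/\alpha=\kappa G^2$.

**(a)** Within an epoch, $\rho_t=\rho$ is constant. The values $h=G\|x^t-x^{t-1}\|$ used in its corrections sum to at most $1$. Each satisfies $h\ge G\eta\theta_t=\rho\ge1/M_j$, so $\lceil M_jh\rceil\le2M_jh$. Each level therefore receives at most $3M_j$ trajectories.

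Reveal these trajectories one at a time. The errors $\hat q_i-q_i(x^t)$ are values of a martingale whose increments have norm at most $2\sqrt2/M_j$ or $8h/\lceil M_jh\rceil$. Both bounds are at most $8/M_j$. Pad the martingale with zero increments and apply (5) conditionally on the past, with $n=3M_j$. Level $i$ fails with probability at most $2e^{-M_j\rho^2/384}\le\delta/(2Nj^2)$. Now sum over the levels.

**(b)** By (6), $\|y^t-y^*_\xi(x^t)\|_1\le\beta\rho_t/\alpha\le\theta_t/(4G)$. Thus $\|\hat F^t-F_\xi(x^t)\|\le G\rho_t+G\beta\rho_t/\alpha\le\theta_t/4$.

**(c)** At any point $x'$ of the segment, $\|F_\xi(x')-v\|\le\|v\|/4+\kappa G^2\eta\|v\|\le\|v\|/2$. Hence $\langle F_\xi(x'),v\rangle\ge\|v\|^2/2$. Integrating along the segment gives the claim. ∎

## Appendix B: Proofs of Proposition 2 and Theorem 5.1(iii)

**Proposition 2(a).** Since $F_\xi=-\nabla\Phi$, work equals the decrease in $\Phi$. The adversary's optimal value is $1$-Lipschitz in $s$ for the maximum norm, and each $s_i$ varies by at most $1$.

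**A common bound.** From now on $\xi=0$. Define

$$w_i=e^{\phi_i/\alpha},\quad \Psi_i(u)=\int_0^uw_i,\quad P(x)=\sum_i\Psi_i(J_i(x)),\quad Z(x)=\sum_iw_i(J_i(x)).$$

Then $\nabla P=ZF_0$ and $0\le P\le\bar P:=\sum_i\Psi_i(1)$. Along an ascending path, $p(t)=P(\gamma(t))$ is therefore nondecreasing and piecewise $C^1$.

Suppose $Z(x)\ge z(P(x))$ for all $x$, where $z$ is a positive Borel function bounded away from zero. A change of variables gives

$$W(\gamma)=\int\frac{\dot p(t)}{Z(\gamma(t))}\,dt\le\int\frac{\dot p(t)}{z(p(t))}\,dt\le\int_0^{\bar P}\frac{dp}{z(p)}. \tag{7}$$

Each remaining part follows from a choice of $z$.

**Proposition 2(b).** Drop the level index from $\phi$, $w$ and $\Psi$. Put $A=\Psi(1)$ and $I(p)=w(\Psi^{-1}(p))$ for $p\in[0,A]$. The function $I$ is positive and Lipschitz, with $I'(p)=\phi'(\Psi^{-1}(p))/\alpha$ almost everywhere. This derivative is nonincreasing, so $I$ is concave. This is the familiar concavity of the profile of a log-concave density (Bobkov, 1996).

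For $p,q\in[0,A]$, concavity and positivity give

$$I(p)+I(q)\ \ge\ \begin{cases}I(0)+I(p+q)\ \ge\ I(p+q),&p+q\le A,\\[2pt] I(A)+I(p+q-A)\ \ge\ I(p+q-A),&p+q>A.\end{cases}$$

Apply this $N-1$ times to the numbers $p_i=\Psi(J_i(x))$. We obtain $Z(x)=\sum_iI(p_i)\ge I(r)$ for some $r\in[0,A]$ congruent to $P(x)$ modulo $A$.

We may thus take $z(p)=I(p\bmod A)$, with the value $\min\{I(0),I(A)\}$ at multiples of $A$. Since $\bar P=NA$, inequality (7) and the substitution $p=\Psi(u)$ give

$$W(\gamma)\le N\int_0^A\frac{dp}{I(p)}=N\int_0^1\frac{w(u)}{w(u)}\,du=N.$$

**Proposition 2(c).** Let $z(p)$ be the minimum of $\sum_iw(u_i)$ over $u\in[0,1]^N$ with $\sum_i\Psi(u_i)=p$. By compactness, $z$ is lower semicontinuous. It lies between $z_-=N\min w$ and $z_+=N\max w$.

If $z(p)\le v$, every coordinate of a minimiser lies in $\{w\le v\}$. This set consists of at most $m+1$ intervals, and $\Psi$ maps each to an interval of length at most $v$. Once we fix how many coordinates lie in each interval, $p$ is confined to an interval of length at most $Nv$. The set $\{z\le v\}$ therefore has measure at most $\binom{N+m}{m}Nv$. By Fubini's theorem,

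$$\int_0^{\bar P}\frac{dp}{z(p)}=\frac{\bar P}{z_+}+\int_{z_-}^{z_+}\frac{|\{z\le v\}|}{v^2}\,dv\le1+N\binom{N+m}{m}\log\frac{z_+}{z_-}.$$

Finally, $\log(z_+/z_-)\le\beta/\alpha$.

**Proposition 2(d).** Take the constant $z=\sum_i\min w_i$, and note that $\bar P\le\sum_i\max w_i\le e^{\beta/\alpha}z$. ∎

**Theorem 5.1(iii).** We use Theorem 3.2 of Absil et al. (2005), stated for ascent. Let $P$ be real-analytic and $c>0$. Suppose that, for all large $t$,

$$P(x^{t+1})-P(x^t)\ge c\,\|\nabla P(x^t)\|\,\|x^{t+1}-x^t\|,$$

and that $P(x^{t+1})=P(x^t)$ implies $x^{t+1}=x^t$. Then either $\|x^t\|\to\infty$ or $x^t$ converges.

Our $P$ is analytic, and $Z$ lies between positive constants $Z_-$ and $Z_+$. An accurate move increases $P$ by at least $Z_-\eta\|\hat F^t\|^2/2>0$, while $\|\nabla P(x^t)\|\le\frac54Z_+\|\hat F^t\|$. A halving leaves $x^t$ fixed. Almost surely all late iterations are accurate, so both conditions hold with $c=2Z_-/(5Z_+)$. If $x^t\to x^*$, part (i) and continuity give $F_0(x^*)=0$ and $y^t\to y_0^*(x^*)$. ∎

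## Appendix C: Proof of Theorem 5.2

Put $\rho=\xi/\kappa$. By (5) and a union bound over at most $2Nt_1$ events, with probability at least $1-\delta$ we have, for all $t<t_1$,

$$\|\hat s^t-s(x^t)\|_\infty\le\beta\rho,\qquad \Big\|v^t-\sum_iy_i^t\nabla J_i(x^t)\Big\|\le G\rho.$$

**Tracking.** The map $u\mapsto u-\xi(1+\log u)$ has derivative in $[0,1-\xi]$ on $[\xi,1]$. With the exact score $s$, the adversary's update is therefore a $(1-\xi)$-contraction of $\mathcal Y_\xi$, with fixed point $Y_\xi(s)$.

The score error perturbs this update by at most $\eta_y\sqrt N\beta\rho\le\sqrt N\xi^2$. Since $\|v^t\|\le G$, inequality (6) shows that the fixed point moves by at most $\kappa G^2\eta_x=\xi^2$ per iteration. Thus $a_t=\|y^t-y_\xi^*(x^t)\|$ satisfies

$$a_{t+1}\le(1-\xi)a_t+2\sqrt N\xi^2,\qquad a_0\le\sqrt2.$$

For $t\ge t_0:=\lceil\xi^{-1}\log(2/\xi)\rceil$, this gives $a_t\le3\sqrt N\xi$.

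**Removing the floor.** The optimality conditions give $Y_\xi(s)_i=\max\{\xi,cY_0(s)_i\}$ for some $c\in(0,1]$. No coordinate of $Y_\xi(s)-Y_0(s)$ exceeds $\xi$, and the coordinates sum to zero. Hence $\|Y_\xi(s)-Y_0(s)\|_1\le2N\xi$. For $t_0\le t<t_1$ we conclude that

$$\|y^t-y_0^*(x^t)\|_1\le5N\xi=\frac{\epsilon}{6G},\qquad \|v^t-F_0(x^t)\|\le6N\xi G=\frac\epsilon5.$$

**Using the budget.** Suppose $\|F_0(x^t)\|>\epsilon$ throughout this range. Then $\|v^t\|>4\epsilon/5$, so Proposition 1(c) applies to $F_0$. Each step is ascending and has work greater than $\eta_x\epsilon^2/4$. The path from $x^{t_0}$ to $x^{t_1}$ then has work greater than $\bar B$, a contradiction. ∎

## Appendix D: Proofs for Section 5.3

A tangent vector to $\mathcal P^N$ is a tuple $a=(a_1,\dots,a_N)$ of signed measures, each of total mass zero. We extend $\mu$ linearly to such measures. Fix tangent vectors $e_i$ that change only the $i$-th law and increase its mean at unit rate.

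**Lemma D.1.** *Suppose that, near an interior point $\nu\in\mathcal P^N$, the best response is proportional to a vector $w$ of positive $C^1$ functions. Put*

$$\omega_\nu(a)=\sum_iw_i(\nu)\,\mu(a_i),\qquad C(a,b)=\sum_i\partial_aw_i(\nu)\,\mu(b_i).$$

*If $\omega_\nu(a)=\omega_\nu(b)=0$ and $C(a,b)\ne C(b,a)$, then a cycling instance exists.*

*Proof.* Let $u(x)=a\cos x+b\sin x$. The trigonometric polynomial $C(u,u')$ has mean $\bar C=\frac12(C(a,b)-C(b,a))\ne0$. There is therefore a trigonometric polynomial $\chi$ with $\chi'=\bar C-C(u,u')$. Put $n=e_1/w_1(\nu)$, so that $\omega_\nu(n)=1$, and define

$$\gamma(x)=\nu+h\,u(x)+h^2\chi(x)\,n.$$

Since $\omega_\nu(u')=0$, expanding $w$ to first order gives, uniformly in $x$,

$$\omega_{\gamma(x)}(\gamma'(x))=h^2\big(\chi'+C(u,u')\big)+o(h^2)=h^2\bar C+o(h^2).$$

Fix $h>0$ so small that this is bounded away from zero and $\gamma$ stays in the interior of $\mathcal P^N$.

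On level $i$, let the agent observe $i$, choose some $r\in\mathcal R$, receive reward $r$, and stop. Set $\pi_x(\cdot\mid i)=\gamma_i(x)$. This policy is periodic, analytic and bounded away from zero, so it satisfies Assumption 2. Finally, $F_\xi(x)=\omega_{\gamma(x)}(\gamma'(x))/\sum_iw_i(\gamma(x))$ is bounded away from zero. ∎

**Proof of Theorem 5.3.** By Theorem 5.1(i), (A) excludes (B). Suppose (B) fails, so that three temperatures admit no cycling instance. At each of them, apply Lemma D.1 with $w_i=e^{S_i/\alpha}$. It shows that $C$ is symmetric on $\ker\omega_\nu$ at every interior $\nu$.

*Score differences depend only on the means.* Let $a$ satisfy $\mu(a_k)=0$ for all $k$, and let $b=e_i/w_i-e_j/w_j$. Both lie in $\ker\omega_\nu$, and

$$C(a,b)-C(b,a)=\partial_a(S_i-S_j)/\alpha. \tag{8}$$

This must vanish. The set of interior laws with given means is convex, so $S_i-S_j$ is a $C^1$ function of the means $u_k=\mu(\nu_k)$. These range over an open box. Write $\partial_k$ for the derivative in $u_k$.

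*They do not depend on a third level.* For distinct $i,j,k$, take $a=e_i/w_i-e_k/w_k$ and $b=e_j/w_j-e_k/w_k$. Then $\alpha C(a,b)=\partial_a(S_j-S_k)$ and $\alpha C(b,a)=\partial_b(S_i-S_k)$. Equating them gives

$$e^{-S_i/\alpha}\partial_i(S_j-S_k)+e^{-S_j/\alpha}\partial_j(S_k-S_i)+e^{-S_k/\alpha}\partial_k(S_i-S_j)=0.$$

At a point without ties, the left side is a combination of three distinct exponentials in $1/\alpha$. By Rolle's theorem, a nontrivial such combination has at most two real zeros. This one has three, so its coefficients vanish. By density and continuity, $\partial_k(S_i-S_j)=0$ everywhere.

*They separate.* It follows that $\partial_i(S_i-S_j)$ is the same function for all $j\ne i$. This function depends only on $(u_i,u_j)$, and also only on $(u_i,u_k)$, so it depends only on $u_i$. It is bounded and continuous. Let $\phi_i$ be an antiderivative, extended to a Lipschitz function on $[0,1]$.

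All partial derivatives of $S_i-S_1-\phi_i(u_i)+\phi_1(u_1)$ vanish, so it is a constant, which we absorb into $\phi_i$. Then (A) holds in the interior with $c=S_1-\phi_1(u_1)$, and on the boundary by continuity. ∎

**Proof of Proposition 3.** (a) Choose an interior $\nu$ whose means are not all equal. Both scores are smooth near $\nu$. Among three return values, let $a$ move mass on level $1$ from the middle value to the outer two while preserving the mean. This increases the variance on level $1$ at a positive rate. It leaves the Gaussian factors and all other variances unchanged. Thus $\partial_a(S_1-S_2)>0$, and (8) and Lemma D.1 give the instance.

(b) Choose distinct $u_1,u_2$ near $1/2$, and $u_3>0$ near $0$. By the bounds on $\xi$, the best response near this point is

$$y_3=\xi,\qquad y_i=\frac{(1-\xi)\,e^{\phi(u_i)/\alpha}}{e^{\phi(u_1)/\alpha}+e^{\phi(u_2)/\alpha}}\quad(i=1,2).$$

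Apply Lemma D.1 with $w=y$, $a=e_1/y_1-e_3/\xi$ and $b=e_2/y_2-e_3/\xi$. Differentiation gives

$$C(a,b)=-\frac{\phi'(u_1)}{\alpha(1-\xi)},\qquad C(b,a)=-\frac{\phi'(u_2)}{\alpha(1-\xi)}.$$

These differ because $\phi'(u)=1-2u$. ∎

**Proof of Proposition 4.** Let $\psi(v)=\frac12+\frac14\sin(\pi v/2)$ on $[-1,1]$, extended continuously by constants. Each level has two actions, with rewards $1$ and $0$. On level $i$, the policy chooses the first with probability $J_i(x)=\psi(11\epsilon x-i)$. The stated constants are valid, and every $J_i$ is nondecreasing.

Suppose $v=11\epsilon x\in[1,N]$, and let $i$ be an integer nearest to $v$. Level $i$ has the highest score, which is at least $7/32$. At most one other level $j$ has $|v-j|<1$. Each remaining level has score $6/32$, and hence weight at most $e^{-1/(32\alpha)}\le1/N$ times that of level $i$. Therefore $y^*_{0,i}(x)\ge1/3$, and

$$F_0(x)\ge\frac13\cdot11\epsilon\cdot\frac\pi8\cos\frac\pi4>\epsilon.$$

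Taking $x^0=(N+1)/(22\epsilon)$ completes the proof. ∎
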